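# Size-independent error bounds at every contact for projected iterations on sparse cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Large multibody simulations stop their contact solver after a fixed number of sweeps, so they need error bounds that hold at each contact, however large the system. We prove such bounds for the projected iteration of Anitescu and Tasora, for arbitrary closed convex cones and sparse, possibly singular, positive semidefinite matrices, under a matrix form of their step condition. Suppose that the contact graph has growth dimension $d$, and that the starting point and one solution are bounded per contact. Then $R$ Jacobi sweeps with constant steps leave a residual $O(R^{d/4-1})$ at every contact, with a constant independent of the number of contacts. This order is optimal, so uniform convergence holds in dimension three and fails in dimension four. For Gauss-Seidel sweeps the exponent has an explicit loss, and uniform convergence in dimension three holds below a size-independent threshold on the relaxation parameter.

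**Keywords** Iterative methods · cone complementarity problems · maximum-norm estimates · contacts · multibody

## 1 Introduction

A simulation of granular flow may require, at every time step, the solution of a cone complementarity problem (CCP) with hundreds of thousands of contacts. Anitescu and Tasora [1] proposed a projected iteration for this task, extending a scheme for linear complementarity problems [12]. One sweep takes time linear in the number of contacts. Their main theorem [1, Theorem 3] gives a descent inequality and shows that accumulation points are solutions. When the friction cone is pointed, they deduce that the velocities converge.

The solver as a whole runs in linear time only if the required number of sweeps does not grow with the system. That theorem gives no information on this point. Indeed, [1, Section 5.2] leaves open whether the maximum penetration error stays under control when more bodies are added and the number of sweeps is fixed.

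One line of analysis exploits special structure. Convergence of the iterates is known for the nonnegative orthant [11], and linear convergence is known for second-order cones with a positive definite matrix [15]. Wang and Pong [14] obtain asymptotic rates for a closely related method on cone-reducible sets, under interior and genericity conditions. The constants in these rates depend on the problem as a whole.

Another line regards the method as block coordinate descent. When level sets are bounded, the objective error after $R$ sweeps is $O(1/R)$ [2,9]. The constant contains the squared Euclidean radius of a level set, which typically grows at least like the number $n$ of contacts. The resulting bound at a single contact is then no better than $\sqrt{n/R}$. Size-independent locality estimates are known for optimization problems on graphs [13], but under uniform regularity conditions that redundant contacts violate.

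In this work we replace the descent inequality of [1] by a local one. We show that the error at a contact after $R$ sweeps is controlled by the initial error, weighted to decay exponentially beyond distance $\sqrt R$ from that contact (Theorem 4). We assume sparsity and a matrix form of the step condition of [1]. Pointedness and strict complementarity are not needed. On graphs of polynomial growth, with a starting point and a solution that are bounded per contact, this gives maximum-norm bounds independent of $n$ (Corollary 1). For Jacobi sweeps with constant steps, these bounds have the best possible order (Theorem 5). We know of no earlier bounds of this kind for singular CCPs.

Several tools are borrowed. Exponential weights are the method of Gaffney and Davies [6,3], and local energy balances in extended gradient systems were studied by Gallay and Slijepčević [7]. Our passage from a sum over sweeps to the last sweep uses a self-improving reverse inequality, in the spirit of Gehring [8]. The Lyapunov function in Theorem 3 is the usual one for gradient methods. Trading its growth against the decay of the error resembles the analysis of greedy algorithms in [5].

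## 2 Cone Complementarity Formulation

### 2.1 The problem

Let $\Upsilon=\Upsilon_1\times\dots\times\Upsilon_n$ be a product of finite-dimensional closed convex cones, and let $\Upsilon^*$ be its dual cone, the negative of its polar. The problem is to find $x$ such that

$$x\in\Upsilon,\qquad s=Nx+q\in\Upsilon^*,\qquad \langle x_j,s_j\rangle=0,\quad j=1,\dots,n. \tag{1}$$

Here $N=G^TG$. We call the block columns of $G$ *contacts* and its block rows *bodies*.

In the model of [1], $x$ contains the impulses and $G=M^{-1/2}D$, where $M$ is the block diagonal mass matrix and $D$ contains the contact directions. Moreover $q=D^TM^{-1}\tilde k+\varphi$. Here $\tilde k$ is the momentum without contact impulses, and $\varphi_j=(\Phi_j/h,0,0)$ contains the gap divided by the time step. If $x^*$ is a solution, $(G(x-x^*))_b$ is the mass-weighted velocity error of body $b$.

We measure the error at contact $j$ by the residual

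$$\varepsilon_j(x)=\|x_j-\Pi_{\Upsilon_j}(x_j-s_j)\|,\qquad s=Nx+q,$$

where $\Pi$ denotes projection. All residuals vanish exactly at the solutions of (1). Moreau's decomposition gives $\operatorname{dist}(s_j,\Upsilon_j^*)\le\varepsilon_j(x)$. In the contact model, $h\varepsilon_j(x)$ therefore bounds the linearized penetration at the end of the time step.

### 2.2 The contact graph

We fix an incidence relation such that $G_{bj}=0$ unless body $b$ *touches* contact $j$. Bodies touching no contact are discarded. Two contacts are *adjacent* if they touch a common body, and $\operatorname{dist}(i,j)$ is the resulting graph distance. Under the assumptions below the iteration decouples over connected components, so we take the graph to be connected.

## 3 Local Convergence Theory of the Iterative Method

Starting from $x^0\in\Upsilon$, and writing $\Delta^r=x^{r+1}-x^r$, the iteration of [1] is

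$$x^{r+1}=\lambda\,\Pi_\Upsilon\big(x^r-\omega B^r(Nx^r+q+K^r\Delta^r)\big)+(1-\lambda)x^r. \tag{2}$$

Here $0<\lambda\le1$, $\omega>0$, and $B^r=\operatorname{diag}(\eta_j^rI)$ with $\eta_j^r>0$. The matrix $K^r$ is strictly block triangular in some ordering of the contacts. All iterates lie in $\Upsilon$. Set

$$T^r=(\lambda\omega B^r)^{-1}+K^r-\tfrac12N.$$

Our hypotheses are as follows.

**H1** Each body touches at most $\nu$ contacts, each contact touches at most $\nu$ bodies, and $\|G_{bj}\|\le L$.

**H2** The block $K^r_{jl}$ vanishes unless $j$ and $l$ are adjacent.

**H3** There are numbers $\beta>0$, $\Lambda\ge1$ and a symmetric matrix $H$ with $\beta I\preceq H\preceq\beta^{-1}I$ such that, for all $r,\xi,\zeta$,

$$\langle T^r\xi,\xi\rangle\ge\|\xi\|_H^2,\qquad \langle T^r\xi,\zeta\rangle\le\Lambda\|\xi\|_H\|\zeta\|_H,\qquad\text{where }\|\xi\|_H^2=\xi^TH\xi.$$

For one fixed problem, H1 and H2 are no restriction: take a single body touching every contact, with $G=N^{1/2}$. Their role is to specify what the constants depend on.

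Hypothesis H3 is stronger than the step condition A3 of [1], which asks for $\langle T^r\xi,\xi\rangle\ge\beta\|\xi\|^2$ only when $\xi=\Delta^r$. If that inequality holds for all $\xi$, the other assumptions of [1, Theorem 3] give H3 with $H$ a multiple of $I$. Section 4 gives better choices of $H$.

Unless stated otherwise, $C$ denotes constants depending only on $\nu,L,\beta,\Lambda,\lambda$.

Fix a contact $i$ and an integer $R\ge1$. Let $\rho=\Gamma\sqrt R$, where $\Gamma\ge1$ is any number above a threshold depending only on the same five parameters. Define

$$w_j=e^{-\operatorname{dist}(i,j)/\rho},\qquad w_b=\max\{w_j: b\text{ touches }j\}. \tag{3}$$

For contact vectors put $\langle\xi,\zeta\rangle_w=\sum_jw_j\langle\xi_j,\zeta_j\rangle$, and likewise for body vectors, with associated norm $\|\cdot\|_w$. Put also

$$\hat\xi_j=\sqrt{w_j}\,\xi_j,\qquad [\xi]=\|\hat\xi\|_H.$$

The norms $[\cdot]$ and $\|\cdot\|_w$ are equivalent, with constants depending only on $\beta$. For a body vector $u$ and contact vectors $\xi,\zeta$, we have four properties.

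**P1** $\|G\xi\|_w+\|N\xi\|_w+\|T^r\xi\|_w\le C[\xi]$.

**P2** $|\langle G^Tu,\xi\rangle_w-\langle u,G\xi\rangle_w|\le C\rho^{-1}\|u\|_w[\xi]$.

**P3** $|\langle T^r\xi,\zeta\rangle_w-\langle T^r\hat\xi,\hat\zeta\rangle|\le C\rho^{-1}[\xi][\zeta]$.

**P4** $\|G\hat\xi\|\le\|G\xi\|_w+C\rho^{-1}\|\xi\|_w$.

To check them, note that $G$, $N$ and $T^r$ have bounded blocks, with boundedly many nonzero blocks in each row and column. The two weights attached to a nonzero block differ by a factor of at most $e^{1/\rho}\le1+2/\rho$. This gives P1. The differences in P2 and P3 are

$$\sum_{b,j}(w_j-w_b)\langle u_b,G_{bj}\xi_j\rangle,\qquad \sum_{j,l}(w_j-\sqrt{w_jw_l})\langle T^r_{jl}\xi_l,\zeta_j\rangle,$$

and $(G\hat\xi)_b-\sqrt{w_b}(G\xi)_b=\sum_j(\sqrt{w_j}-\sqrt{w_b})G_{bj}\xi_j$. The Cauchy-Schwarz inequality now gives P2–P4.

We next express (2) as a complementarity relation. Define

$$p^r=x^r+\Delta^r/\lambda,\qquad g^r=\tfrac12N(x^r+x^{r+1})+q+T^r\Delta^r. \tag{4}$$

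The point $p^r$ is the projection in (2), and the point being projected is $p^r-\omega B^rg^r$. Hence $g_j^r\in\Upsilon_j^*$ and $\langle g_j^r,p_j^r\rangle=0$ for each $j$. Because these relations hold contact by contact, they may be summed with weights:

$$\chi_r:=\langle g^r,x^r\rangle_w\ge0,\qquad \langle g^r,\Delta^r\rangle_w=-\lambda\chi_r. \tag{5}$$

The *local dissipation* of sweep $r$ is

$$\delta_r=[\Delta^r]^2+\lambda\chi_r.$$

Since $p_j^r=\Pi_{\Upsilon_j}(p_j^r-g_j^r)$ and projections are nonexpansive,

$$\varepsilon_j(x^r)\le2\|x_j^r-p_j^r\|+\|(Nx^r+q-g^r)_j\|.$$

Together with (4) and P1, this yields

$$\sum_jw_j\,\varepsilon_j(x^r)^2\le C\delta_r. \tag{6}$$

Finally, we collect error terms in the quantities

$$\vartheta_k=k^{-1/2}+\sqrt k/\rho,\qquad\text{which satisfy}\qquad \sum_{1\le k\le\rho^2}\vartheta_k/k\le5. \tag{7}$$

We begin with the local form of the descent inequality.

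**Theorem 1** *Assume H1–H3. Let $q=\sigma-G^T\bar u-e$ with $\sigma\in\Upsilon^*$, and define*

$$u^r=Gx^r-\bar u,\qquad E_r=\langle\sigma,x^r\rangle_w+\tfrac12\|u^r\|_w^2\ge0.$$

*Then*

$$E_{r+1}-E_r\le-\delta_r+\langle e,\Delta^r\rangle_w+\frac C\rho\Big(\delta_r+\sqrt{E_r\delta_r}\Big). \tag{8}$$

*Moreover, let $t\ge0$, $1\le k\le2R$ and $Z=E_t+\max_{t\le r\le t+k}\langle e,x^r-x^t\rangle_w$. Then*

$$\max_{t\le r\le t+k}E_r\le4Z,\qquad \sum_{r=t}^{t+k-1}\delta_r\le\Big(1+\frac{C\sqrt k}\rho\Big)Z. \tag{9}$$

*Proof* Let $m^r=(u^r+u^{r+1})/2$. By (4),

$$g^r=\sigma+G^Tm^r-e+T^r\Delta^r. \tag{10}$$

Using P2 and then (10), we obtain

$$\begin{aligned}E_{r+1}-E_r&=\langle\sigma,\Delta^r\rangle_w+\langle m^r,G\Delta^r\rangle_w\\&\le\langle g^r+e-T^r\Delta^r,\Delta^r\rangle_w+C\rho^{-1}\|m^r\|_w[\Delta^r].\end{aligned}$$

By P3 and H3, $\langle T^r\Delta^r,\Delta^r\rangle_w\ge(1-C/\rho)[\Delta^r]^2$. By P1, $\|m^r\|_w\le\sqrt{2E_r}+C[\Delta^r]$. With (5), these give (8).

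Let $\bar E$ be the maximum and $A$ the sum in (9). Over the $k$ sweeps, the last terms of (8) add up to at most

$$C\rho^{-1}\big(A+\sqrt{k\bar EA}\big)\le\tau(A+\bar E),\qquad \tau=C'\sqrt k/\rho.$$

For large $\Gamma$ we have $\tau\le1/4$. Summing (8) from $t$ shows that both $\bar E$ and $A$ are at most $Z+\tau(A+\bar E)$. Adding these two bounds gives $A+\bar E\le4Z$, and therefore $A\le(1+4\tau)Z$. □

A bound on total dissipation does not by itself prevent most of it from occurring in the last sweep. The next result rules this out. It applies Theorem 1 with an earlier sweep playing the role of a solution.

**Theorem 2** *Assume H1–H3. For $1\le k\le R+1$,*

$$\delta_R\le Ck^{-1/\Lambda^2}\sum_{r=R-k+1}^R\delta_r.$$

*Proof* Denote the sum by $A_k$, and let $t=R-k+1$. By (4), Theorem 1 applies with

$$\sigma=g^t,\qquad \bar u=\tfrac12G(x^t+x^{t+1}),\qquad e=T^t\Delta^t.$$

For this choice,

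$$E_t=\chi_t+\tfrac18\|G\Delta^t\|_w^2\le C\delta_t\le C\sqrt{\delta_tA_k}.$$

For $t\le r\le R+1$ we have $[x^r-x^t]\le\sqrt{kA_k}$. Hence P3 and H3 give

$$\langle e,x^r-x^t\rangle_w\le(\Lambda+C/\rho)\sqrt{k\delta_tA_k}.$$

Thus $Z\le(\Lambda\sqrt k+C)\sqrt{\delta_tA_k}$. Substituting in (9) and squaring yields

$$A_k\le\Lambda^2k(1+C\vartheta_k)\,\delta_t.$$

For $k\ge2$ we have $\delta_t=A_k-A_{k-1}$, so

$$A_{k-1}\le A_k\exp\Big(-\frac1{\Lambda^2k}+\frac{C\vartheta_k}k\Big).$$

We iterate this inequality down to $A_1=\delta_R$ and use (7). □

When a solution $x^*$ exists, the local energy itself decays. Put $s^*=Nx^*+q$ and

$$\mathcal E=\|x^0-x^*\|_w^2+\langle s^*,x^0\rangle_w,\qquad \mathcal Y=\max_{0\le r\le R}\|x^r-x^*\|_w^2. \tag{11}$$

**Theorem 3** *Assume H1–H3, and let $x^*$ solve (1). Define $E_r$ as in Theorem 1 with $\sigma=s^*$, $\bar u=Gx^*$ and $e=0$. Then, for $0\le r\le R$,*

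$$E_r\le C\min\Big\{\frac{\mathcal E}{(r+1)^{1/\Lambda}},\ \frac{\mathcal E+\mathcal Y}{r+1}\Big\}.$$

*Proof* Let $z^r=x^r-x^*$ and $Y_r=\frac12[z^r]^2$. Then $u^r=Gz^r$ and $E_0+Y_0\le C\mathcal E$. We have $\langle g^r,x^*\rangle_w\ge0$ and $\langle s^*,x^*\rangle_w=0$. Therefore (10) and (5) give

$$\langle G^Tm^r+T^r\Delta^r,z^{r+1}\rangle_w=\langle g^r-s^*,z^{r+1}\rangle_w\le(1-\lambda)\chi_r-\langle s^*,x^{r+1}\rangle_w.$$

Since $m^r=u^{r+1}-\frac12G\Delta^r$, properties P1, P2 and Young's inequality give

$$\langle G^Tm^r,z^{r+1}\rangle_w\ge\tfrac12\|u^{r+1}\|_w^2-C\delta_r-C\rho^{-2}Y_{r+1}.$$

We treat the term in $T^r$ by P3 and Young's inequality, and obtain

$$E_{r+1}+\langle T^r\hat\Delta^r,\hat z^{r+1}\rangle\le C\delta_r+C\rho^{-2}Y_{r+1}. \tag{12}$$

In the rest of the proof, $0\le r<R$ and $k=r+k_0$. We choose first the integer $k_0$ and then $\Gamma$ large. This ensures that $k\le\rho^2$ and makes every $\vartheta_k$ smaller than any prescribed constant.

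*First bound.* By H3,

$$\|\Lambda\xi-H^{-1}T^r\xi\|_H^2=\Lambda^2\|\xi\|_H^2-2\Lambda\langle T^r\xi,\xi\rangle+\|H^{-1}T^r\xi\|_H^2\le2\Lambda(\Lambda-1)\|\xi\|_H^2.$$

Also $Y_{r+1}-Y_r\le\langle H\hat\Delta^r,\hat z^{r+1}\rangle$. Add $\Lambda$ times this inequality to (12), use the preceding bound, and divide by $\Lambda$. With $\gamma=1-1/\Lambda$, the result is

$$Y_{r+1}-Y_r+(1-\gamma)E_{r+1}\le2\sqrt{\gamma\delta_rY_{r+1}}+C\delta_r+C\rho^{-2}Y_{r+1}.$$

Inequality (8) gives

$$k(E_{r+1}-E_r)\le-k\delta_r+C\vartheta_k(k\delta_r+E_r).$$

Hence $V_r=Y_r+(r+k_0)E_r$ satisfies

$$V_{r+1}-V_r\le\gamma E_{r+1}+2\sqrt{\gamma\delta_rY_{r+1}}-k(1-C\vartheta_k)\delta_r+C\rho^{-2}Y_{r+1}+C\vartheta_kE_r.$$

Maximizing over $\delta_r$ bounds the second and third terms together by $(\gamma+C\vartheta_k)Y_{r+1}/k$. Since $\rho^{-2}\le\vartheta_k/k$, we find

$$V_{r+1}-V_r\le\frac{\gamma+C\vartheta_k}kV_{r+1}+\frac{C\vartheta_k}kV_r.$$

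Thus $V_{r+1}\le V_r\exp((\gamma+C\vartheta_k)/k)$, with a larger $C$. By (7), $V_r\le C(r+1)^\gamma\mathcal E$ for $r\le R$. Dividing by $r+k_0$ gives the first bound.

*Second bound.* From (12) and (8), respectively,

$$E_{r+1}\le C\big(\sqrt{\delta_r\mathcal Y}+\delta_r+\rho^{-2}\mathcal Y\big),\qquad E_{r+1}-E_r\le-\tfrac12\delta_r+C\rho^{-2}E_r.$$

Let $U_r=(r+k_0)^2E_r$. For large $k_0$, Young's inequality gives $(2k+1)E_{r+1}\le\frac12k^2\delta_r+C\mathcal Y$. Hence

$$U_{r+1}-U_r=(2k+1)E_{r+1}+k^2(E_{r+1}-E_r)\le C\mathcal Y+C\rho^{-2}U_r.$$

Since $R\le\rho^2$, it follows that $U_r\le C(\mathcal E+r\mathcal Y)$ for $r\le R$, which gives the second bound. □

We can now state the main result.

**Theorem 4** *Assume H1–H3. Let $i$ be any contact, let $R\ge1$, and take the weights (3).*

*(a) If $q=\sigma-G^T\bar u$ with $\sigma\in\Upsilon^*$, then, whether or not (1) has a solution,*

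$$\sum_jw_j\,\varepsilon_j(x^R)^2\le CR^{-1/\Lambda^2}\big(\langle\sigma,x^0\rangle_w+\|Gx^0-\bar u\|_w^2\big).$$

*(b) If $x^*$ solves (1), let $F=\min\{R^{-1/\Lambda}\mathcal E,\ R^{-1}(\mathcal E+\mathcal Y)\}$, with $\mathcal E,\mathcal Y$ as in (11). Then, for every body $b$ touching $i$,*

$$\varepsilon_i(x^R)^2\le CR^{-1/\Lambda^2}F,\qquad \sum_{r=R}^{2R-1}\varepsilon_i(x^r)^2\le CF,\qquad \|(G(x^R-x^*))_b\|^2\le CF.$$

*Proof* For (a), inequality (9) with $e=0$ gives $\sum_{r=0}^R\delta_r\le CE_0$. Apply Theorem 2 with $k=R+1$, and then (6).

For (b), let $t=\lfloor R/2\rfloor$. Theorem 3 gives $E_t\le CF$ and $E_R\le CF$. By (9),

$$\sum_{r=t}^R\delta_r\le CF,\qquad \sum_{r=R}^{2R-1}\delta_r\le CF.$$

Note that $w_i=w_b=1$. The first claim follows from the first sum, Theorem 2 and (6). The second follows from the second sum and (6). The third follows from $E_R\le CF$. □

For a fixed solvable problem, part (b) shows that the residuals tend to zero and the velocities converge. Under H3, this recovers the conclusions of [1] on accumulation points and velocities, without pointedness. If the iterates are bounded, the last residual is $O(R^{-(1+\Lambda^{-2})/2})$. This is of smaller order than the $R^{-1/2}$ that follows directly from an $O(1/R)$ objective bound.

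To compare systems of different sizes we add a geometric hypothesis.

**H4** For each contact $i$ and each $t\ge1$, at most $\nu t^d$ contacts lie within distance $t$ of $i$.

**Corollary 1** *Assume H1–H4. Suppose that (1) has a solution $x^*$ and that, for all $j$,*

$$\|x_j^*\|\le X,\qquad \|x_j^0\|\le X,\qquad \langle s_j^*,x_j^0\rangle\le X^2. \tag{13}$$

*Then, with $a=1/\Lambda$ and for all $R\ge1$,*

$$\max_i\varepsilon_i(x^R)\le CX\,R^{\,d/4-(a+\Lambda^{-2})/2}, \tag{14}$$

$$\max_i\Big(\frac1R\sum_{r=R}^{2R-1}\varepsilon_i(x^r)^2\Big)^{1/2}\le CX\,R^{\,d/4-(a+1)/2}, \tag{15}$$

$$\max_b\|(G(x^R-x^*))_b\|\le CX\,R^{\,d/4-a/2}. \tag{16}$$

*These bounds hold with $a=1$ under either of the following additional conditions:*

*(i) $\|x_j^r\|\le X$ for all $j$ and all $r\le R$;*

*(ii) the friction cone is pointed with constant $\kappa>0$, meaning that $\|Gx\|\ge\kappa\|x\|$ for all $x\in\Upsilon$.*

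*The constant $C$ may also depend on $d$, and on $\kappa$ in case (ii). It does not depend on the number of contacts, on the cones, or on $q$.*

*Proof* By H4, $\sum_jw_j\le C\rho^d$. Hence $\mathcal E\le CX^2R^{d/2}$, and Theorem 4(b) gives the case $a=1/\Lambda$.

For $a=1$ it suffices to show that $\mathcal Y\le CX^2R^{d/2}$. Under (i) this is immediate. Under (ii), we have $\hat x^r\in\Upsilon$, so P4 gives

$$\kappa\|x^r\|_w\le\|Gx^r\|_w+C\rho^{-1}\|x^r\|_w.$$

Take $\Gamma$ large enough, depending on $\kappa$, to absorb the last term. Then $\|x^r\|_w^2\le C(E_r+\|x^*\|_w^2)$, with $E_r$ as in Theorem 3. Since $E_r\le C\mathcal E$, the bound on $\mathcal Y$ follows. □

## 4 Implementation

The results require no change to the algorithm. We describe here what the hypotheses mean for the variants discussed in [1].

Consider nonoverlapping spheres of comparable radii and masses, with contacts registered within an envelope of at most a fixed multiple of the radius. Then H1 and H4 hold with $d=3$, because a graph ball of radius $t$ lies in a Euclidean ball of radius proportional to $t$. Fixed walls are not bodies and create no adjacency. A freely moving container that touches arbitrarily many spheres is not covered with uniform constants.

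Let $B^r=B$ be constant, with entries bounded above and away from zero.

**Jacobi sweeps.** If $K^r=0$, then $T^r=(\lambda\omega B)^{-1}-N/2$ is symmetric. Whenever it is uniformly positive definite, H3 holds with $H=T^r$ and $\Lambda=1$. For $d=3$, (14) becomes

$$\max_i\varepsilon_i(x^R)\le CXR^{-1/4}.$$

Thus, for $0<\epsilon\le X$, a total of $O(n(X/\epsilon)^4)$ block updates brings every residual below $\epsilon$. This is a linear-time guarantee in the maximum norm.

**Gauss-Seidel sweeps.** Let $K^r$ be the strict block lower triangle of $N$, in an ordering that may change between sweeps. This includes symmetric updates. The symmetric part of $T^r$ is the constant matrix

$$H=\operatorname{diag}\big((\lambda\omega\eta_j)^{-1}I-\tfrac12N_{jj}\big),$$

whose uniform positive definiteness can be checked contact by contact. The skew part is $J^r=(K^r-K^{rT})/2$. Then H3 holds with

$$\Lambda^2=1+\sup_r\|H^{-1/2}J^rH^{-1/2}\|^2.$$

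By H1, $\|J^r\|$ is bounded in terms of $\nu$ and $L$. Hence $\Lambda=1+O(\lambda^2\omega^2)$ as $\lambda\omega\to0$, uniformly in $n$.

For $d=3$, the bounds of Corollary 1 tend to zero in the following ranges.

| Quantity, at every contact | Under (13) | Under (13) and (i) or (ii) |
|---|---|---|
| Residual of the last sweep | $\Lambda<(1+\sqrt7)/3$ | $\Lambda<\sqrt2$ |
| Mean-square residual over sweeps | $\Lambda<2$ | every $\Lambda$ |

All four cases apply once $\lambda\omega$ is below a threshold independent of $n$. The choice $\lambda=\omega=1$ used in [1] need not meet the restrictions on $\Lambda$. Condition (i) can be monitored during the run, whereas the constant $\kappa$ in (ii) can be small when long force chains are possible.

For a cold start $x^0=0$, condition (13) only asks that some solution have impulses of size at most $X$. This bound may grow with the depth of a pile. Theorem 4(a) needs no such bound. If the gaps are nonnegative, take $\sigma=\varphi$ and $\bar u=-M^{-1/2}\tilde k$. Around every contact, and for every $\Lambda$, a cold start then gives

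$$\frac{\sum_jw_j\,\varepsilon_j(x^R)^2}{\sum_jw_j}\le CR^{-1/\Lambda^2}\max_b\|\bar u_b\|^2.$$

## 5 Examples

The factor $R^{d/4}$ in Corollary 1 allows the initial error of a whole ball of radius $\sqrt R$ to collect at one contact. We show that this can happen. The effect is analogous to the unbounded solutions of elliptic systems found by De Giorgi [4].

**Theorem 5** *For each integer $d\ge1$ there is $c>0$ such that the following holds for all sufficiently large $R$. There are two problems with Coulomb cones, $q=0$ and $x^*=0$, for which the Jacobi iteration with $\lambda=\omega=1$, $B^r=I$ and a suitable $x^0$ satisfies H1–H4 and (13), with $\nu=3^d$, $\beta=1/2$ and $L=\Lambda=X=1$. In the first problem, some contact $o$ satisfies*

$$\frac1R\sum_{r=0}^{R-1}\operatorname{dist}\big((Nx^r)_o,\Upsilon_o^*\big)\ge cR^{d/4-1}. \tag{17}$$

*In the second problem, some body $b$ satisfies*

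$$\frac1R\sum_{r=0}^{R-1}\|(Gx^r)_b\|\ge cR^{d/4-1/2}. \tag{18}$$

Consequently, for $\Lambda=1$, neither power of $R$ in (14) and (16) can be replaced by a function of smaller order. Averaging such a bound over the sweeps would contradict (17) or (18). For Jacobi sweeps with constant steps and integer $d$, residuals therefore converge uniformly over the class of Corollary 1 exactly when $d\le3$. Velocities do so exactly when $d=1$.

The proof occupies the next three subsections. Constants now depend only on $d$.

### 5.1 A layered network

We construct scalar problems with $\Upsilon_j=\mathbb R_+$. To obtain Coulomb cones, replace $G$ by $G\otimes I_3$ and place the initial impulses on the cone axes. The iterates stay on the axes, and the quantities in (17) and (18) are unchanged.

Let $\ell\ge1$ be an integer. The contacts are the points $j\in\mathbb Z_+^d$ whose coordinate sum is at most $2\ell$, and $o$ is the origin. Layer $t$ consists of the $n_t=\binom{t+d-1}{d-1}$ points with sum $t$. The bodies are the lattice edges $(j,j+e_k)$ between contacts. For $j$ in layer $t<2\ell$, put

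$$\pi_{jk}=\frac{j_k+1}{(t+d)n_t}.$$

This is the flow generated by Pólya's urn [10]. The weights leaving a point of layer $t$ add up to $1/n_t$. Those entering a point of layer $t+1$ add up to $(t+1)/((t+d)n_t)=1/n_{t+1}$.

In the first problem take $\psi_t=(1+\ell4^{-t})^{1/2}$, and in the second take $\psi_t=(1+\ell4^{-t})^{-1/2}$, for $0\le t\le2\ell$. In both cases,

$$\tfrac12\le\frac{\psi_{t+1}}{\psi_t}\le2,\qquad \sum_t\psi_t^2\le5\ell,\qquad \sum_t\psi_t^{-2}\le5\ell. \tag{19}$$

Define

$$(Gx)_{(j,j+e_k)}=\frac{\sqrt{\pi_{jk}}}4\Big(\sqrt{n_{t+1}}\,x_{j+e_k}-\frac{\psi_{t+1}}{\psi_t}\sqrt{n_t}\,x_j\Big).$$

In the second problem add one body $b$, touching only $o$, with $(Gx)_b=x_o/4$.

The flow identities and (19) give $\|Gx\|^2\le\frac{10}{16}\|x\|^2$. The contact graph is a subgraph of $\mathbb Z^d$, so H1–H4 hold with the stated constants. The off-diagonal entries of $N$ are nonpositive, and thus $I-N$ has nonnegative entries. Starting from $x_j^0=1$, the iterates are therefore $x^r=(I-N)^rx^0$.

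The flow identities also show that $N$ preserves the vectors of the form $x_j=y_t/\sqrt{n_t}$, where $t$ is the layer of $j$. We identify such a vector isometrically with $y$, and note that $x_o=y_0$. With $f_t=y_t/\psi_t$,

$$16\,y^TNy=\sum_{t<2\ell}\psi_{t+1}^2(f_{t+1}-f_t)^2, \tag{20}$$

with the additional term $\psi_0^2f_0^2$ in the second problem.

The starting vector is $y_t^0=\sqrt{n_t}$, and $\psi_t\ge1/\sqrt2$ for $t\ge\ell$. Hence

$$\|y^0\|\le C\ell^{d/2},\qquad \langle\psi,y^0\rangle\ge c\,\ell^{(d+1)/2}. \tag{21}$$

We take $\ell=\lfloor c_0\sqrt R\rfloor$ with $c_0$ a small constant. Then $\exp(-R/(400\ell^2))$ is as small as required below.

### 5.2 Concentration of the penetration error

In the first problem $N\psi=0$. By (19), (20) and the Cauchy-Schwarz inequality,

$$\|y-f_0\psi\|^2\le5\ell\max_t(f_t-f_0)^2\le400\ell^2\,y^TNy.$$

The eigenvalues of $N$ on the vectors $y\perp\psi$ thus lie in $[1/(400\ell^2),1]$. Using $\psi_0\ge\sqrt\ell$ and (21), we obtain

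$$x_o^R\ge\psi_0\frac{\langle\psi,y^0\rangle}{\|\psi\|^2}-e^{-R/(400\ell^2)}\|y^0\|\ge c\,\ell^{d/2}.$$

On the other hand,

$$x_o^R-1=-\sum_{r<R}(Nx^r)_o\le\sum_{r<R}\operatorname{dist}\big((Nx^r)_o,\mathbb R_+\big).$$

This proves (17) for large $R$.

### 5.3 Concentration of the velocity error

In the second problem, the additional term in (20) gives $\|y\|^2\le400\ell^2\,y^TNy$ for every $y$, by the same argument. Hence $\|y^R\|\le e^{-R/(400\ell^2)}\|y^0\|$.

Only the additional body contributes to $\langle\psi,Ny\rangle$, which equals $\psi_0y_0/16$. By (19) and (21),

$$\frac{\psi_0}{16}\sum_{r<R}x_o^r=\langle\psi,y^0-y^R\rangle\ge c\,\ell^{(d+1)/2}.$$

Since $\psi_0\le\ell^{-1/2}$ and $(Gx^r)_b=x_o^r/4$, we obtain (18). This proves Theorem 5. □

## 6 Conclusions

We have given a local, quantitative form of the convergence theorem of Anitescu and Tasora, for sparse problems satisfying a matrix form of their step condition. In three dimensions, under the per-contact bounds (13), Jacobi sweeps and sufficiently underrelaxed Gauss-Seidel sweeps with constant steps reduce the maximum penetration error at a rate independent of the number of contacts. For Jacobi sweeps the rate is $R^{-1/4}$, and it cannot be improved under these hypotheses.

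The estimates concern one complementarity problem, and do not address the accumulation of errors over time steps. We do not know whether the loss in the exponents for $\Lambda>1$ is necessary. The matrices of Section 5 are not derived from sphere packings, whose geometry may permit faster rates.

## A Notations

- $n$, $d$: number of contacts and growth dimension of the contact graph.
- $G$: mass-weighted matrix of contact directions, with $N=G^TG$.
- $\varepsilon_j(x)$: residual at contact $j$.
- $T^r$, $H$, $\Lambda$: step matrix, reference metric and continuity constant in H3.
- $w$, $\rho$: weights centered at a contact, and their decay length.
- $E_r$, $\delta_r$: local energy and local dissipation at sweep $r$.
- $X$: per-contact bound in (13).
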